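\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{A Short Proof for Differentially Private\\ Worst-group Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhou and Bassily (ICML 2024). The theorem says that their Minimax Phased ERM algorithm is $(\epsilon,\delta)$-differentially private and has excess worst-group population risk $\tilde{O}(\sqrt{p/K}+p\sqrt{d}/(K\epsilon))$, given $K$ samples from $p$ groups in dimension $d$. The original proof applies a high-probability generalization theorem for uniformly stable algorithms to every group in every round. We show that this step can be dropped. The algorithm is an inexact proximal point method for one fixed smoothing of the worst-group risk, so its excess risk is controlled by a sum of squared distances. These distances are bounded by the same inequality that gives privacy. The utility analysis uses no tail bound and no union bound. It applies to the original algorithm with the original parameters, and it saves a factor of $\log K$ in the statistical term.
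\end{abstract}

\section{Introduction}

A model that serves several populations is often judged by the one it serves worst. Given distributions $D_1,\dots,D_p$ on a data domain $\cZ$, a parameter set $\cW\subset\re^d$ and a convex loss $\ell$, this leads to the problem
\begin{equation}\label{eq:problem}
\min_{w\in\cW}\Big\{R(w):=\max_{i\in[p]}L_{D_i}(w)\Big\},
\qquad L_{D_i}(w):=\E_{z\sim D_i}\,\ell(w,z).
\end{equation}
It arises in distributionally robust learning \cite{SKHL20} and in fair and federated learning \cite{MSS19}.

Zhou and Bassily \cite{ZB24} studied \eqref{eq:problem} under differential privacy (DP). Suppose that $\cW$ has diameter at most $M$, and that $D$ bounds both the loss and its Lipschitz constant. Their main result \cite[Theorem 2]{ZB24} is an $(\epsilon,\delta)$-DP algorithm that draws $K$ samples and has expected excess risk
\begin{equation}\label{eq:zb}
O\left(MD\left(\log^{11/4}(K)\sqrt{\frac pK}
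+\log^{5/2}(K)\,\frac{p\sqrt{d\log(1/\delta)}}{K\epsilon}\right)\right).
\end{equation}
They also showed that this is optimal up to logarithmic factors when each group supplies $K/p$ samples.

The difficulty in proving \eqref{eq:zb} is the order of the expectation and the maximum. For a stable output $\tilde w$, the elementary argument of exchanging one sample controls $\max_i\E L_{D_i}(\tilde w)$, but the theorem concerns $\E\max_i L_{D_i}(\tilde w)$. The proof in \cite{ZB24} handles the latter with the tail bound of Feldman and Vondr\'ak \cite{FV19}, which is a substantial theorem in its own right.

\subsection{Contribution}

We prove \eqref{eq:zb} for the same algorithm and step size, with the exponent $11/4$ lowered to $7/4$, using only the elementary exchange argument.

In round $t$, the algorithm solves an empirical minimax problem with two regularizers and adds noise to obtain $w_t$. One regularizer is $\frac{\mu_t}{2}\norm{w-w_{t-1}}_2^2$. The other is an entropy term on the group weights, and it is the same in all rounds. We therefore regard the entropy term as part of the objective, which replaces $R$ by a fixed soft maximum $R_\tau$. Round $t$ then estimates the proximal point $w_t^*$ of $R_\tau$ at $w_{t-1}$. The proof has two steps.
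\begin{enumerate}[leftmargin=*]
\item One inequality compares the regularized saddle points of two distributions. For two neighboring datasets, it bounds the sensitivity. For a dataset and the population, it bounds $\mu_t\E\norm{w_t-w_t^*}_2^2$ (Lemma~\ref{lem:round}).
\item The values $R_\tau(w_t^*)$ telescope. Up to two small terms, the excess risk of the output is at most $\sum_t\mu_t\norm{w_t-w_t^*}_2^2$ for every outcome of the data and the noise (Lemma~\ref{lem:telescope}).
\end{enumerate}
The maximum over groups thus disappears before any expectation is taken. The only outside results we use are the existence of saddle points, the strong concavity of entropy and the privacy of the Gaussian mechanism.

\subsection{Related Work}

The algorithm of \cite{ZB24} adapts the Phased ERM method of Feldman, Koren and Talwar \cite{FKT20}. Its original analysis bounds the worst-group population risk of each empirical solution. To do so, it takes a stability lemma from \cite{ZHWZ21} and combines it with the tail bound of \cite{FV19}, a union bound over groups and a second concentration bound for the comparator. The tail bound has been sharpened in \cite{BKZ20,NN26}. Substituting these results would reduce the logarithmic factors but would leave all of these steps in place.

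The closest work in approach is that of Bassily, Guzm\'an and Menart \cite{BGM23,BGM24} on private stochastic saddle point problems. The idea of bounding distances to population saddle points, and not the gaps of intermediate iterates, appears in \cite{BGM24}. So does the function $h$ in our proof of Lemma~\ref{lem:round}. Their result covers more general problems by a different algorithm, which accumulates regularizers in both variables, privatizes both variables, and calls a noisy mirror-prox solver with a relative accuracy guarantee. Their stated bound involves the total dimension, which is $d+p$ here, so it does not give \eqref{eq:zb} when $p$ is much larger than $d$. Our argument needs no accumulated regularizers and no private inner solver, and it does not follow the group weights from one round to the next.

Both of our steps have direct predecessors. Lemma~\ref{lem:round} is, in substance, the stability and mean-square bound of Zhang, Hong, Wang and Zhang \cite[Lemma 2 and Theorem 1]{ZHWZ21}, which builds on \cite{BE02,SSSS09}. We prove it in full. The telescoping in Lemma~\ref{lem:telescope} is the inexact proximal point argument of Davis, Drusvyatskiy, Xiao and Zhang \cite{DDXZ21}. Asi, Liu and Tian \cite{ALT24} use a scheme of this kind for private minimization, under the name population-level localization. Smoothing a maximum by entropy is classical \cite{Nes05}. What we add is the observation that, once the algorithm of \cite{ZB24} is read as minimizing $R_\tau$, these two short arguments prove the whole theorem.

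More recently, \cite{CSL26} developed gradient methods for private worst-group training. The convergence guarantee there concerns the empirical risk.

\section{Preliminaries}\label{sec:prelims}

The set $\cW\subset\re^d$ is compact and convex, with Euclidean diameter at most $M$. For every $z\in\cZ$, the loss $\ell(\cdot,z)$ is convex on $\cW$, takes values in $[0,B]$ there, and is $L$-Lipschitz. We write $D=\max\{L,B\}$. A noisy output may lie outside $\cW$, so we take the Lipschitz condition to hold on $\re^d$. A loss given only on $\cW$ is extended by composing it with the projection onto $\cW$, which amounts to projecting the final output. Thus $R$ is $L$-Lipschitz on $\re^d$. The excess worst-group risk is $\cE(w)=R(w)-\min_{\cW}R$.

\paragraph{Samples:} The learner can draw independent samples from each $D_i$. A \emph{block} $\zeta=(z_1,\dots,z_p)$ holds one sample from each group, so its law is $P=D_1\times\dots\times D_p$. We identify a dataset $S=(\zeta_1,\dots,\zeta_m)$ with its empirical distribution on $\cZ^p$.

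\paragraph{Saddle points:} Let $\Delta_p$ be the probability simplex. A pair $(\tilde w,\tilde\lambda)\in\cW\times\Delta_p$ is an \emph{$\alpha$-saddle point} of $F$ if $F(\tilde w,\lambda)-F(w,\tilde\lambda)\le\alpha$ for all $(w,\lambda)\in\cW\times\Delta_p$. A continuous convex-concave $F$ has an exact saddle point, that is, one with $\alpha=0$ \cite{Sio58}. Its first component minimizes $\max_\lambda F(\cdot,\lambda)$ over $\cW$.

\paragraph{Strong convexity:} If $f$ is $\mu$-strongly convex in some norm and $x^*$ minimizes $f$ over a convex set, then $f(x)-f(x^*)\ge\frac\mu2\norm{x-x^*}^2$ on that set. The entropy $H(\lambda)=-\sum_i\lambda_i\log\lambda_i$ takes values in $[0,\log p]$ on $\Delta_p$. It is $1$-strongly concave in $\norm{\cdot}_1$, by Pinsker's inequality.

\paragraph{Differential privacy \cite{DMNS06}:} An algorithm $\cA$ is $(\epsilon,\delta)$-DP if $\Pr[\cA(S)\in O]\le e^\epsilon\Pr[\cA(S')\in O]+\delta$ for all events $O$ and all inputs $S,S'$ that differ in one sample. We assume throughout that $0<\delta<1$ and $0<\epsilon\le2\log(1/\delta)$.

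Adding $\cN(0,\sigma^2I_d)$ to a statistic of Euclidean sensitivity at most $s$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=s^2/(2\sigma^2)$ \cite[Propositions 1.3 and 1.6]{BS16}. In particular, it is $(\epsilon,\delta)$-DP when
\begin{equation}\label{eq:gauss}
\sigma^2=4s^2\log(1/\delta)/\epsilon^2,
\end{equation}
because then $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon/4+\epsilon/\sqrt2<\epsilon$.

\section{Minimax Phased ERM}

We first recall the algorithm and state its guarantee. We then analyze a single round and sum over the rounds.

\subsection{Algorithm description}

Given a center $c\in\re^d$, parameters $\mu,\tau>0$ and a distribution $Q$ on blocks, define on $\cW\times\Delta_p$ the objective
\begin{equation}\label{eq:F}
F_Q(w,\lambda)=\E_{\zeta\sim Q}\sum_{i=1}^p\lambda_i\,\ell(w,z_i)
+\frac\mu2\norm{w-c}_2^2+\tau H(\lambda).
\end{equation}
We denote its saddle point by $x_Q=(w_Q,\lambda_Q)$. Let $\cA_{emp}(S,\mu,\tau,c,\alpha)$ be any non-private solver that returns the first component of an $\alpha$-saddle point of $F_S$.

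Algorithm~\ref{alg:main} is Algorithm 1 of \cite{ZB24}, with the rounding to integers made explicit. Our $m$, $\mu_t$ and $\tau$ are called $n_t$, $\mu_w^t$ and $\mu_\lambda^t$ there. The algorithm draws $n$ samples per group, where $K/(2p)\le n\le K/p$.

\begin{algorithm}[h]
\caption{Minimax Phased ERM \cite{ZB24}}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} sample budget $K\ge2p$, step size $\eta>0$, starting point $w_0\in\cW$.
\State Set $T=\lfloor\log_2(K/p)\rfloor$, \ $m=\lfloor K/(pT)\rfloor$, \ $n=mT$, \ $\tau=1/(\eta n)$.
\For{$t=1,\dots,T$}
\State Set $\mu_t=\dfrac{2^t}{\eta m}$, \
$\alpha_t=\dfrac1{8m^2}\left(\dfrac{L^2}{\mu_t}+\dfrac{B^2}{\tau}\right)$, \
$\sigma_t^2=\dfrac{72D^2\eta^2T\log(1/\delta)}{2^t\epsilon^2}$.
\State Draw a fresh dataset $S^t\sim P^m$.
\State Compute $\tilde w_t=\cA_{emp}(S^t,\mu_t,\tau,w_{t-1},\alpha_t)$.
\State Draw $\xi_t\sim\cN(0,\sigma_t^2I_d)$ and set $w_t=\tilde w_t+\xi_t$.
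\EndFor
\State \textbf{Output:} $w_T$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every $\eta>0$, Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP and
\begin{equation}\label{eq:explicit}
\E[\cE(w_T)]\le\frac{M^2T+\log p}{\eta n}
+9D^2T^2\eta\left(1+\frac{8Td\log(1/\delta)}{n\epsilon^2}\right).
\end{equation}
In particular, if $M\ge1$ and
\begin{equation}\label{eq:eta}
\eta=\frac MD\min\left\{\frac{\epsilon}{\sqrt{72d\log(K/p)\log(1/\delta)}},\
\frac{\sqrt{p/K}}{\log^{3/4}(K)}\right\},
\end{equation}
then
\begin{equation}\label{eq:rate}
\E[\cE(w_T)]=O\left(MD\left(\log^{7/4}(K)\sqrt{\frac pK}
+\log^{5/2}(K)\,\frac{p\sqrt{d\log(1/\delta)}}{K\epsilon}\right)\right).
\end{equation}
\end{thm}

\paragraph{Remarks:}
\begin{itemize}[leftmargin=*,topsep=0pt]
\item The step size \eqref{eq:eta} is the one in \cite{ZB24}, and \eqref{eq:rate} implies \eqref{eq:zb}. Choosing $\eta$ to minimize \eqref{eq:explicit} lowers the two exponents in \eqref{eq:rate} further, to $3/2$ and $2$.
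\item The normalization $M\ge1$ and an upper bound on $\epsilon$ are not stated in \cite{ZB24}, but the proof there uses both. Appendix~\ref{app:conditions} shows that neither can be dropped. For arbitrary $M$, rescaling $\cW$ to diameter one gives \eqref{eq:rate} with $\max\{ML,B\}$ in place of $MD$.
\end{itemize}

\subsection{Privacy and utility analysis}

The first lemma says that the solution of one round is stable, and that it is close in mean square to its population counterpart.

\begin{lem}\label{lem:round}
Fix $c,\mu,\tau$. Let $G\ge\sqrt{L^2/\mu+B^2/\tau}$ and $\alpha\le G^2/(8m^2)$, and write $\tilde w(S)=\cA_{emp}(S,\mu,\tau,c,\alpha)$ for a dataset $S$ of $m$ blocks.
\begin{enumerate}[label=(\roman*)]
\item If $S$ and $S'$ differ in one block, then $\sqrt\mu\,\norm{\tilde w(S)-\tilde w(S')}_2\le3G/m$.
\item If $S\sim P^m$, then $\mu\,\E\norm{\tilde w(S)-w_P}_2^2\le4G^2/m$.
\end{enumerate}
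\end{lem}

\begin{proof}
For $x=(w,\lambda)$, use the norm given by $\norm{x}^2=\mu\norm{w}_2^2+\tau\norm{\lambda}_1^2$. The point $w_Q$ minimizes the $\mu$-strongly convex function $F_Q(\cdot,\lambda_Q)$, and $\lambda_Q$ maximizes the $\tau$-strongly concave function $F_Q(w_Q,\cdot)$. Hence, for all $x\in\cW\times\Delta_p$,
\begin{equation}\label{eq:growth}
\tfrac12\norm{x-x_Q}^2\le F_Q(w,\lambda_Q)-F_Q(w_Q,\lambda).
\end{equation}
In particular, every $\alpha$-saddle point of $F_S$ is within $\sqrt{2\alpha}\le G/(2m)$ of $x_S$.

For $x=(w,\lambda)$ and $x'=(w',\lambda')$ in $\cW\times\Delta_p$, define
\[
h(x,x';\zeta)=\sum_{i=1}^p\big(\lambda_i'\,\ell(w,z_i)-\lambda_i\,\ell(w',z_i)\big).
\]
This vanishes when $x=x'$. It is $G$-Lipschitz in $x$, since moving $x$ by $(u,v)$ changes it by at most $L\norm{u}_2+B\norm{v}_1\le G\norm{(u,v)}$. Now take two distributions $Q,Q'$, and add \eqref{eq:growth} for $Q$ at $x_{Q'}$ to \eqref{eq:growth} for $Q'$ at $x_Q$. The regularizers cancel, leaving
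\begin{equation}\label{eq:compare}
\norm{x_Q-x_{Q'}}^2\le
\E_{\zeta\sim Q'}\,h(x_Q,x_{Q'};\zeta)-\E_{\zeta\sim Q}\,h(x_Q,x_{Q'};\zeta).
\end{equation}

(i) Take $(Q,Q')=(S,S')$. The shared blocks cancel, and each of the two remaining terms is at most $\frac Gm\norm{x_S-x_{S'}}$ in absolute value. Therefore
\begin{equation}\label{eq:stable}
\norm{x_S-x_{S'}}\le 2G/m.
\end{equation}
Adding the two solver errors of at most $G/(2m)$ gives (i).

(ii) Take $(Q,Q')=(S,P)$. Let $\zeta\sim P$ be independent of $S$, and let $S^{(j)}$ be $S$ with $\zeta_j$ replaced by $\zeta$. The pairs $(S,\zeta)$ and $(S^{(j)},\zeta_j)$ have the same law, and $x_P$ is not random. So \eqref{eq:compare} gives
\[
\E\norm{x_S-x_P}^2
\le\frac1m\sum_{j=1}^m\E\big[h(x_{S^{(j)}},x_P;\zeta_j)-h(x_S,x_P;\zeta_j)\big]
\le\frac{2G^2}{m},
\]
where the last step uses \eqref{eq:stable} and the Lipschitz bound on $h$. After adding the solver error, the root mean square distance to $x_P$ is at most $G\sqrt{2/m}+G/(2m)\le2G/\sqrt m$.
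\end{proof}

Next we connect the rounds. Define the smoothed worst-group risk
\[
R_\tau(w)=\max_{\lambda\in\Delta_p}\Big\{\sum_{i=1}^p\lambda_iL_{D_i}(w)+\tau H(\lambda)\Big\},
\qquad\text{so that}\qquad R\le R_\tau\le R+\tau\log p.
\]
Let $w_t^*$ be the point $w_P$ of round $t$, that is, for $c=w_{t-1}$ and $\mu=\mu_t$. Maximizing \eqref{eq:F} over $\lambda$ shows that
\begin{equation}\label{eq:prox}
w_t^*=\argmin_{w\in\cW}\Big\{R_\tau(w)+\frac{\mu_t}2\norm{w-w_{t-1}}_2^2\Big\}.
\end{equation}
Also, let $w_0^*$ be a minimizer of $R$ over $\cW$, and let $\mu_0=1/(\eta m)$.

\begin{lem}\label{lem:telescope}
In every run of Algorithm~\ref{alg:main},
\[
\cE(w_T)\le\tau\log p+\frac{L^2}{4\mu_T}+\sum_{t=0}^T\mu_t\norm{w_t-w_t^*}_2^2.
\]
\end{lem}

\begin{proof}
The point $w_{t-1}^*$ is feasible in \eqref{eq:prox}, and $\mu_t/2=\mu_{t-1}$. Hence
\[
R_\tau(w_t^*)\le R_\tau(w_{t-1}^*)+\mu_{t-1}\norm{w_{t-1}-w_{t-1}^*}_2^2,
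\qquad t=1,\dots,T.
\]
By Lipschitzness and the AM--GM inequality,
\[
R(w_T)\le R(w_T^*)+L\norm{w_T-w_T^*}_2
\le R_\tau(w_T^*)+\mu_T\norm{w_T-w_T^*}_2^2+\frac{L^2}{4\mu_T}.
\]
Add these $T+1$ inequalities and use $R_\tau(w_0^*)\le R(w_0^*)+\tau\log p$.
\end{proof}

It remains to substitute the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mu_t\ge\tau$, Lemma~\ref{lem:round} applies in every round with $G^2=2D^2/\tau=2D^2\eta n$. In terms of $G$, the noise satisfies
\begin{equation}\label{eq:noise}
\mu_t\sigma_t^2=\frac{36G^2\log(1/\delta)}{m^2\epsilon^2}.
\end{equation}

\medskip\noindent\textbf{Privacy:}
Fix the coins of the solver, if it has any, and change one sample of $S^t$. This does not affect $w_0,\dots,w_{t-1}$. Given these iterates, $\tilde w_t$ has sensitivity at most $s=3G/(m\sqrt{\mu_t})$ by Lemma~\ref{lem:round}(i). For this $s$, \eqref{eq:noise} is exactly \eqref{eq:gauss}, so the release of $w_t$ is $(\epsilon,\delta)$-DP. The later rounds do not read $S^t$ and are post-processing.

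\medskip\noindent\textbf{Utility:}
Let $t\ge1$ and condition on $w_{t-1}$. Then $w_t^*$ is fixed, $S^t\sim P^m$, and $\xi_t$ is centered and independent of $\tilde w_t$. Lemma~\ref{lem:round}(ii) and \eqref{eq:noise} give
\[
\mu_t\,\E\norm{w_t-w_t^*}_2^2\le\frac{4G^2}{m}+d\mu_t\sigma_t^2
=D^2\eta\left(8T+\frac{72T^2d\log(1/\delta)}{n\epsilon^2}\right).
\]
The other terms in Lemma~\ref{lem:telescope} satisfy
\[
\tau\log p+\mu_0\norm{w_0-w_0^*}_2^2\le\frac{\log p+M^2T}{\eta n},
\qquad
\frac{L^2}{4\mu_T}\le\frac{D^2\eta}{2},
\]
where we used $2^T\ge K/(2p)\ge m/2$. Summing these bounds proves \eqref{eq:explicit}.

Finally, write \eqref{eq:eta} as $\eta=\frac MD\min\{a,b\}$, with $a$ and $b$ in the order shown there. Since $M\ge1$, $T=O(\log(K/p))$ and $n\ge K/(2p)$, the right side of \eqref{eq:explicit} is
\[
MD\cdot O\left(\frac{p\log K}{Kb}+T^2b
+\frac{p\log K}{Ka}+\frac{T^3pd\log(1/\delta)}{K\epsilon^2}\,a\right).
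\]
The first two terms are $O\big(\log^{7/4}(K)\sqrt{p/K}\big)$, and the last two are $O\big(\log^{5/2}(K)\,p\sqrt{d\log(1/\delta)}/(K\epsilon)\big)$. This proves \eqref{eq:rate}.
\end{proof}

\section{Conclusion}

The guarantee for Minimax Phased ERM follows from one comparison inequality and one telescoping sum. The phases were introduced to limit the effect of the privacy noise, but they also turn mean-square estimates into a bound on the worst-group risk. Our argument relies on this, so it does not reprove the single-round risk bound of \cite[Lemma 4]{ZB24}. It shows that the main theorem does not need that bound.

\begin{thebibliography}{DMNS06}

\bibitem[ALT24]{ALT24}
H.~Asi, D.~Liu and K.~Tian.
Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions.
arXiv:2406.02789, 2024.

\bibitem[BE02]{BE02}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
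\emph{JMLR}, 2:499--526, 2002.

\bibitem[BGM23]{BGM23}
R.~Bassily, C.~Guzm\'an and M.~Menart.
Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap.
\emph{COLT}, 2023. arXiv:2302.12909.

\bibitem[BGM24]{BGM24}
R.~Bassily, C.~Guzm\'an and M.~Menart.
Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry.
arXiv:2411.05198, 2024.

\bibitem[BKZ20]{BKZ20}
O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy.
Sharper bounds for uniformly stable algorithms.
\emph{COLT}, 2020.

\bibitem[BS16]{BS16}
M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower bounds.
\emph{TCC}, 2016. arXiv:1605.02065.

\bibitem[CSL26]{CSL26}
M.~Cairney-Leeming, A.~Sanyal and C.~H.~Lampert.
Adaptive sampling and clipping for private worst-case group optimization.
arXiv:2602.10820, 2026.

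\bibitem[DDXZ21]{DDXZ21}
D.~Davis, D.~Drusvyatskiy, L.~Xiao and J.~Zhang.
From low probability to high confidence in stochastic convex optimization.
\emph{JMLR}, 22, 2021. arXiv:1907.13307.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
\emph{TCC}, 2006.

\bibitem[FKT20]{FKT20}
V.~Feldman, T.~Koren and K.~Talwar.
Private stochastic convex optimization: Optimal rates in linear time.
\emph{STOC}, 2020.

\bibitem[FV19]{FV19}
V.~Feldman and J.~Vondr\'ak.
High probability generalization bounds for uniformly stable algorithms with nearly optimal rate.
\emph{COLT}, 2019.

\bibitem[MSS19]{MSS19}
M.~Mohri, G.~Sivek and A.~T.~Suresh.
Agnostic federated learning.
\emph{ICML}, 2019.

\bibitem[Nes05]{Nes05}
Y.~Nesterov.
Smooth minimization of non-smooth functions.
\emph{Mathematical Programming}, 103:127--152, 2005.

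\bibitem[NN26]{NN26}
T.~Nguyen-Cung and B.~T.~Nguyen.
Logarithmic-free moment and generalization bounds for uniformly stable algorithms.
arXiv:2608.09870, 2026.

\bibitem[Sio58]{Sio58}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem[SKHL20]{SKHL20}
S.~Sagawa, P.~W.~Koh, T.~B.~Hashimoto and P.~Liang.
Distributionally robust neural networks for group shifts: On the importance of regularization for worst-case generalization.
\emph{ICLR}, 2020.

\bibitem[SSSS09]{SSSS09}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan.
Stochastic convex optimization.
\emph{COLT}, 2009.

\bibitem[ZB24]{ZB24}
X.~Zhou and R.~Bassily.
Differentially private worst-group risk minimization.
\emph{ICML}, PMLR 235:61783--61803, 2024. Numbering follows arXiv:2402.19437.

\bibitem[ZHWZ21]{ZHWZ21}
J.~Zhang, M.~Hong, M.~Wang and S.~Zhang.
Generalization bounds for stochastic saddle point problems.
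\emph{AISTATS}, 2021. Numbering follows arXiv:2006.02067.

\end{thebibliography}

\appendix
\section{The Conditions on the Diameter and the Privacy Parameter}\label{app:conditions}

This appendix is not used in the proof. It shows that the two conditions we made explicit cannot be dropped.

\paragraph{Diameter:}
No algorithm satisfies \eqref{eq:zb} uniformly over all $M>0$. Take $d=1$, $p=2$, $M=1/(4K)$ and $\cW=[-M/2,M/2]$. For $z=(r,y)\in\{\pm1\}\times\{0,1\}$, let $\ell(w,z)=rw+y+\frac12$, so that $D=2$. In group 1, $r=1$ and $y$ is Bernoulli with mean $\frac12+\theta$, where $\theta\in\{\pm M\}$. In group 2, $r=-1$ and $y$ is Bernoulli with mean $\frac12$.

Here $\cE(w)=|w+\theta/2|$, so the excess risks of any $w$ under the two values of $\theta$ sum to at least $M$. After $K$ samples, the two laws of the output are within total variation distance $2MK=\frac12$. The expected excess risk is therefore at least $M/4$ for one value of $\theta$. For fixed $\epsilon$ and $\delta$, however, \eqref{eq:zb} is $o(M)$ as $K\to\infty$.

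\paragraph{Privacy parameter:}
Let $\epsilon\to\infty$ with the other parameters fixed, and take $T=1$. The step size \eqref{eq:eta} is eventually constant, so $\sigma_1=\Theta(1/\epsilon)$. Consider two neighboring inputs on which the solver returns different points. The two outputs are Gaussians whose means are a fixed distance apart, so the privacy loss is Gaussian with mean $\Theta(\epsilon^2)$ and standard deviation $\Theta(\epsilon)$. It exceeds $2\epsilon$ with probability tending to one. Thus the algorithm is not $(\epsilon,\delta)$-DP when $\epsilon$ is sufficiently large.

\end{document}
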